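# DUAL VARIABLES AND FINITE TERMINATION OF STATIONARY PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms for finding a common point of $m$ closed convex sets in a Hilbert space that use each projection once per step and otherwise form fixed linear combinations of $d$ stored vectors. We assume natural stability and consistency conditions on the coefficients. For algorithms with no inertial mode in $(0,1)$, we give a necessary and sufficient condition, on one rational $m\times m$ matrix, for every orbit with vanishing residuals to terminate on every strictly feasible polyhedral problem. For arbitrary convex sets, the same condition is equivalent to superlinear convergence of the residuals and, under a nondegeneracy assumption, to finite termination. We then show that an algorithm which solves all consistent problems and terminates on all strictly feasible ones must be a primal-dual method with $d\ge m-1$, and that this bound is attained. Finally, we prove that the Chambolle–Pock method terminates on every strictly feasible split feasibility problem when $\lambda\|A\|^2<1$, and that this range is sharp.

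**Keywords.** Dual variable; Finite termination; Slater's condition; Split common fixed point problem; Diagonal stability.

## 1. INTRODUCTION

Throughout, $H,H_1,H_2$ are real Hilbert spaces, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(T)$ is the fixed point set of a mapping $T$. Suppose $F(T)\ne\emptyset$. We call $T$ *directed* if $\langle u-Tu,q-Tu\rangle\le0$ for all $u$ and all $q\in F(T)$. We call it *$\beta$-demicontractive*, with $\beta<1$, if $\|Tu-q\|^2\le\|u-q\|^2+\beta\|u-Tu\|^2$ for the same $u,q$. In that case $T_\alpha=(1-\alpha)I+\alpha T$ is directed for $0<\alpha\le(1-\beta)/2$. The basic examples are the relaxed projections $I-c(I-P_C)$ with $c>0$.

The convex feasibility problem asks for
$$x^*\in C_1\cap\dots\cap C_m, \tag{1.1}$$
where the $C_i\subset H$ are closed and convex. It is *strictly feasible* if the interiors of the $C_i$ have a common point. Given a bounded linear operator $A:H_1\to H_2$, the split common fixed point problem (SCFP) of Censor and Segal [1] asks for $x^*\in F(U)$ with $Ax^*\in F(T)$.

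Borrowing a dual variable from Chen, Huang and Zhang [2], Wang and Zhao [3] proposed for demicontractive $U$ and $T$ the iteration
$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T_\alpha)Ax_k,\\ v_{k+1}=(I-U_\alpha)(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1},\end{cases}\tag{1.2}$$
with a self-adaptive step $\gamma_k$. They proved weak convergence for all $0<\lambda\le1$. Their theorem does not distinguish $\lambda<1$ from $\lambda=1$, where the dual variable has no effect, but their Table 1 does. For $\lambda=0.5,\dots,0.8$ the reported error is exactly zero after seven or eight iterations. For $\lambda=0.9$ and $\lambda=1$ it only becomes small. This raises two questions. Which fixed-coefficient algorithms reach an exact solution in finitely many steps? Are dual variables needed for it?

Finite termination is known for several individual methods. Motzkin and Schoenberg [4] proved it for reflections in a strictly feasible system of linear inequalities, and Goffin [5] for sufficiently large relaxation parameters depending on the system. Spingarn [6] proved it for the method of partial inverses and half-spaces. Bauschke, Dao, Noll and Phan [7] treated the Douglas–Rachford algorithm for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph. Further cases appear in [8]. A different approach forces termination by steps that are not proportional to the residual [9, 10]. We know of no published criterion covering a whole class of stationary algorithms.

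We answer both questions for the class described by Algorithm 3.1 and assumptions (A1), (A2) below.

- Theorem 3.1 characterizes termination of orbits with vanishing residuals by a condition on a transfer matrix $M(\mu)$, $0<\mu<1$. It assumes that the linear part has no eigenvalue in $(0,1)$. For nonpolyhedral sets, termination also uses a condition at $\mu=0$, which cannot be omitted.
- Theorems 4.1 and 4.2 show that solving all consistent problems and terminating on all strictly feasible ones forces the algorithm to carry Lagrange multipliers, and that the least possible number of stored vectors is $m-1$ for $m\ge2$.
- Theorem 5.1 gives the exact step-size range in which the Chambolle–Pock method [11] terminates on all strictly feasible split problems. Theorem 5.2 gives the exact threshold for (1.2) when the second constraint is inactive at the limit and $U$ is a relaxed projection to first order.

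We do not estimate the number of steps.

Several ideas come from earlier work. We write algorithms as linear systems in feedback, as in [12]. The link between persistent positivity and a positive characteristic root is classical in Perron–Frobenius theory, in oscillation theory [13] and in the termination of linear loops [14]. Convex combinations of steps are used for a related purpose in [6, 7]. The rank count at the end of the proof of Theorem 4.1 follows the lifting bounds for monotone inclusions of Ryu [15] and of Malitsky and Tam [16].

Section 2 contains the tools. Sections 3 and 4 treat problem (1.1), Section 5 treats split problems, and Section 6 gives examples.

## 2. PRELIMINARIES

Real matrices act on tuples of vectors by $(Wn)_i=\sum_jW_{ij}n_j$. We write $\mathbf 1=(1,\dots,1)^\top$ and $K^\circ=\{a:\langle a,c\rangle\le0\text{ for all }c\in K\}$. If $T$ is directed and $F(T)$ contains the closed ball of radius $r$ about $z$, then
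$$\langle u-Tu,Tu-z\rangle\ge r\|u-Tu\|\quad\text{for all }u. \tag{2.1}$$

**Definition 2.1.** A tuple $n\in H^m$ is *pointed* if $n\ne0$ and some $y\in H$ satisfies $\langle y,n_i\rangle>0$ whenever $n_i\ne0$. A real $m\times m$ matrix $W$ is *acute* if every pointed tuple has an index $i$ with $\langle n_i,(Wn)_i\rangle>0$.

It suffices to test $H=\mathbb R^m$. Recall that $W$ is *diagonally stable* if $DW+W^\top D$ is positive definite for some positive diagonal $D$. Up to boundary cases, acuteness is this linear matrix inequality.

**Lemma 2.1.** *A diagonally stable matrix is acute. If $W$ is acute, then $W+\varepsilon I$ is diagonally stable for every $\varepsilon>0$.*

*Proof.* By [17], $W$ is diagonally stable if and only if $WX$ has a positive diagonal entry for every nonzero positive semidefinite $X$. If $X$ is the Gram matrix of $n$, then $(WX)_{ii}=\langle n_i,(Wn)_i\rangle$. This gives the first claim.

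If $W+\varepsilon I$ is not diagonally stable, some $n\neq0$ satisfies $\langle n_i,(Wn)_i\rangle\le-\varepsilon\|n_i\|^2$ for all $i$. A small perturbation of the nonzero $n_i$ makes them linearly independent, hence pointed, and keeps their inner products $\langle n_i,(Wn)_i\rangle$ negative. So $W$ is not acute. □

**Lemma 2.2** ([18, §2.24]). *If a real polynomial $\chi$ is positive on $[0,\infty)$, then $(1+t)^N\chi(t)$ has nonnegative coefficients for large $N$.*

**Lemma 2.3** ([19, Proposition 2.6.1]). *A semialgebraic function on $(1,\infty)$ is bounded by a power of its argument near infinity.*

The next lemma is our main tool. It extracts a geometric mode from a sequence of approximate normals, without any compactness assumption.

**Lemma 2.4.** *Let $K\subset H$ be nonempty, and let $\Phi(t)=\sum_l\Phi_lt^l$ be a polynomial whose coefficients are bounded linear operators on $H$. Let $\sum_k\|n_k\|<\infty$, and put*
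$$V_k=\sum_{j\ge k}n_j,\qquad\sigma_k=\sum_{j\ge k}\|n_j\|,\qquad\mu=\limsup_k\sigma_k^{1/k}\in[0,1].$$
*Suppose that $\sigma_k>0$ for all $k$ and that*

(i) *some $y\in H$ satisfies $\langle y,n_k\rangle\ge\|n_k\|$ for all large $k$;*

(ii) *for each $c\in K$ there are $\varepsilon_k\to0$ with $\langle n_k,c\rangle\le\varepsilon_k\|n_k\|$;*

(iii) *$\operatorname{dist}\big(\sum_l\Phi_lV_{k+l},K\big)=o(\sigma_k)$.*

*Then there is $V\in K^\circ$ with $\langle y,V\rangle\ge1$ and $\langle a,\Phi(\mu)V\rangle\le0$ for all $a\in K^\circ$.*

*Proof.* First, given $\varepsilon>0$ and $k_0$, we find weights $\omega_k\ge0$, zero for $k<k_0$, with
$$\sum_k\omega_k\sigma_k=1,\qquad\sum_k|\omega_{k-1}-\mu\omega_k|\,\sigma_k\le\varepsilon. \tag{2.2}$$
If $\mu=0$, some $J\ge k_0$ has $\sigma_{J+1}\le\varepsilon\sigma_J$, and we take the single weight $\omega_J=1/\sigma_J$.

If $\mu>0$, choose $\theta\in(0,1)$ with $\theta^{-1}-1\le\varepsilon/2$. For $J\geq k_0$, put $\omega_k=\mu^{-k}\theta^{|k-J|}$ for $k\ge k_0$. By the definition of $\mu$, the sum $\sum\omega_k\sigma_k$ is finite, and for infinitely many $J$ it is at least $\mu^{-J}\sigma_J\ge\theta^{J/2}$. For $k>k_0$ we have $|\omega_{k-1}-\mu\omega_k|\le\varepsilon\omega_k/2$, while the term $k=k_0$ is $O(\theta^J)$. Taking such a $J$ large and normalizing gives (2.2).

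Next, put $W_l=\sum_k\omega_kV_{k+l}$. Since $\|V_{k+l}\|\le\sigma_k$, we have $\|W_l\|\le1$ and
$$\|W_{l+1}-\mu W_l\|=\Big\|\sum_k(\omega_{k-1}-\mu\omega_k)V_{k+l}\Big\|\le\varepsilon.$$
Let $\varepsilon\to0$ and $k_0\to\infty$ along a sequence for which $W_0$ converges weakly, say to $V$. Then $W_l\rightharpoonup\mu^lV$ for every $l$.

By (i), $\langle y,V_k\rangle\ge\sigma_k$ for large $k$, so $\langle y,V\rangle\ge1$. By (ii), $\langle V_k,c\rangle\le o(\sigma_k)$ for each $c\in K$, so $V\in K^\circ$. By (iii), $\langle a,\sum_l\Phi_lV_{k+l}\rangle\le o(\sigma_k)$ for each $a\in K^\circ$. Averaging with the weights and passing to the limit gives the last assertion. □

If $K=K_1\times\dots\times K_m$ with $0\in K_i$, then $K^\circ=\prod_iK_i^\circ$. The components of $V$ then satisfy
$$V_i\in K_i^\circ,\qquad\langle V_i,(\Phi(\mu)V)_i\rangle\le0\quad(1\le i\le m). \tag{2.3}$$

## 3. THE FINITE TERMINATION THEOREM

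Fix real matrices $E,B,G,L$ of sizes $d\times d$, $d\times m$, $m\times d$ and $m\times m$, with $L$ strictly lower triangular.

**Algorithm 3.1.** Choose $\xi_0\in H^d$ and iterate
$$\begin{cases}u_k=G\xi_k-Ln_k,\\ n_{k,i}=(I-P_{C_i})u_{k,i}\quad(1\le i\le m),\\ \xi_{k+1}=E\xi_k-Bn_k.\end{cases}$$

The residuals $n_{k,1},\dots,n_{k,m}$ are computed in this order. We write $p_k=u_k-n_k$, so that $p_{k,i}=P_{C_i}u_{k,i}$. Relaxed projections are included, because their parameters can be absorbed into $B$ and $L$. We always assume:

(A1) $1$ is an algebraically simple eigenvalue of $E$, and the other eigenvalues lie in the open unit disc. The eigenvectors $Ee=e$ and $w^\top E=w^\top$ can be normalized so that $w^\top e=1$ and $Ge=\mathbf1$.

(A2) The vector $b=B^\top w$ has positive entries.

Assumption (A1) says that the algorithm commutes with translations and settles down when no constraint is present. Assumption (A2) says that the *primal point* $x_k=w^\top\xi_k$ is corrected in the right direction, since
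$$x_{k+1}=x_k-\sum_ib_in_{k,i}.$$

An orbit is *regular* if $n_k\to0$. It *terminates* if $n_k=0$ for all large $k$. The vector $\zeta_k=\xi_k-ex_k$ obeys $\zeta_{k+1}=(E-ew^\top)\zeta_k-(B-eb^\top)n_k$, and $E-ew^\top$ has spectral radius less than $1$. Hence every regular orbit satisfies
$$p_{k,i}-x_k\to0. \tag{3.1}$$
In particular, along a terminating orbit $x_k$ is eventually constant and solves (1.1).

The *transfer matrix* is
$$M(\mu)=G(E-\mu I)^{-1}B-L-I.$$
If $\xi=(E-\mu I)^{-1}Bn$, then $\xi_k=\mu^k\xi$ and $n_k=\mu^kn$ satisfy the linear equations of the algorithm, with $p_k=\mu^kM(\mu)n$. By (A1),
$$M(\mu)=\frac{\mathbf1b^\top}{1-\mu}+M_1(\mu),\qquad M_1\text{ analytic at }\mu=1. \tag{3.2}$$

Two further assumptions are used only where stated.

(A3) $E$ has no eigenvalue in $(0,1)$.

(A4) There are integers $g_1,\dots,g_m,h_1,\dots,h_m$ such that the limit $M_0=\lim_{\mu\downarrow0}\big(\mu^{g_i+h_j}M_{ij}(\mu)\big)_{i,j}$ exists and is acute.

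For example, (A4) holds if $E$ is invertible and $M(0)$ is acute.

**Lemma 3.1.** *Suppose that every $C_i$ contains the closed ball of radius $r>0$ about $z$, and consider a regular orbit. Then $\sum_k\|n_k\|<\infty$, and $x_k$ and all $p_{k,i}$ converge in norm to a solution $x^*$. For large $k$,*
$$\langle x^*-z,n_{k,i}\rangle\ge\tfrac r2\|n_{k,i}\|. \tag{3.3}$$
*If (A3) holds, there is a polynomial $q$ with nonnegative coefficients and $q(1)=1$ such that $\Phi(t)=(1-t)q(t)M(t)$ is a polynomial, $\Phi(1)=\mathbf1b^\top$, and, with $V_k=\sum_{j\ge k}n_j$,*
$$\Big(\sum_l\Phi_lV_{k+l}\Big)_i\in C_i-x^*\quad\text{for all }k,i. \tag{3.4}$$

*Proof.* By (2.1), $\langle n_{k,i},p_{k,i}-z\rangle\ge r\|n_{k,i}\|$. Put $s_k=\sum_ib_i\|n_{k,i}\|$, which tends to $0$. Using (3.1), for large $k$ we get
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2(r-o(1))s_k+s_k^2\le\|x_k-z\|^2-rs_k.$$
So $\sum s_k<\infty$ and $x_k$ converges. The convergence of $p_{k,i}$ and (3.3) follow.

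Under (A3), the characteristic polynomial of $E$ is $(t-1)t^s\chi(t)$ with $\chi>0$ on $[0,\infty)$. By Lemma 2.2, a suitable multiple $q(t)$ of $t^s\chi(t)$ has nonnegative coefficients and $q(1)=1$. Put $\varphi(t)=(1-t)q(t)$. Since $\varphi(E)=0$, the matrix $\Psi(t)=\varphi(t)(E-tI)^{-1}$ is a polynomial. Thus $\Phi$ is a polynomial, and (3.2) gives $\Phi(1)=\mathbf 1b^\top$.

Let $S$ be the forward shift on sequences. The relation $(E-S)\xi=Bn$ yields $\varphi(S)\xi=\Psi(S)Bn$, and hence $\varphi(S)p=\Phi(S)n$. So $\tilde p=q(S)p$ satisfies
$$\tilde p_k-\tilde p_{k+1}=\sum_l\Phi_ln_{k+l}.$$
Each $\tilde p_{k,i}$ is a convex combination of points of $C_i$, and $\tilde p_{k,i}\to x^*$. Summation gives (3.4). □

**Lemma 3.2.** *Let $0<\mu_0<1$. Suppose that $E$ has no eigenvalue in $[\mu_0,1)$ and that $M(\mu_0)$ is not acute. Then there is a strictly feasible problem in $\mathbb R^m$, each $C_i$ being a half-space or the whole space, with an orbit $n_k=\mu^kn$, where $n\ne0$ and $\mu\in[\mu_0,1)$.*

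*Proof.* Take a pointed tuple in $\mathbb R^m$ that violates acuteness. Let $\mathcal I$ be its support, and let $a_i$, $i\in\mathcal I$, be its normalized components. Put $Q_{ij}(\mu)=M_{ij}(\mu)\langle a_i,a_j\rangle$, and let $\Delta$ be the probability simplex on $\mathcal I$. The set
$$Z=\{\mu\in[\mu_0,1):\text{ some }s\in\Delta\text{ has }s_i(Q(\mu)s)_i\le0\text{ for all }i\}$$
contains $\mu_0$ and is relatively closed. It is bounded away from $1$, because (3.2) gives
$$\sum_ib_is_i(Q(\mu)s)_i=\frac{\|\sum_ib_is_ia_i\|^2}{1-\mu}+O(1),$$
and pointedness bounds the numerator away from zero.

Let $\mu=\max Z$, and choose a corresponding $s$ with minimal support $J$. Restrict $s$ to $J$, and let $Q_J$ be the principal submatrix of $Q(\mu)$ on $J$. Then $s>0$ and $Q_Js\le0$.

If $Q_J$ were invertible, $s'=s-\varepsilon Q_J^{-1}\mathbf1$ would satisfy $s'>0$ and $Q_Js'<0$ for small $\varepsilon>0$. This would persist for slightly larger $\mu$, a contradiction. So some $h\neq0$ has $Q_Jh=0$. Choose $\tau$ so that $s+\tau h\ge0$ has a zero entry. Since $Q_J(s+\tau h)\le0$, minimality forces $s+\tau h=0$. Therefore $Q_Js=0$.

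For $i\in J$, put $n_i=s_ia_i$ and $C_i=\{x:\langle a_i,x\rangle\le0\}$. For other $i$, put $n_i=0$ and $C_i=\mathbb R^m$. This problem is strictly feasible by pointedness. The tuple $p=M(\mu)n$ satisfies $\langle a_i,p_i\rangle=0$ for $i\in J$, so $P_{C_i}(\mu^k(p_i+n_i))=\mu^kp_i$ for all $i$. The orbit starting at $(E-\mu I)^{-1}Bn$ therefore has $n_k=\mu^kn$. □

**Theorem 3.1.** *Assume (A1)–(A3). The following statements are equivalent.*

(a) *$M(\mu)$ is acute for every $\mu\in(0,1)$.*

(b) *Every regular orbit terminates on every strictly feasible problem in $\mathbb R^m$ whose sets are half-spaces or the whole space.*

(c) *Every regular orbit terminates on every strictly feasible problem with polyhedral sets, in every Hilbert space.*

(d) *Every regular orbit satisfies $\|n_k\|^{1/k}\to0$ on every strictly feasible problem, in every Hilbert space.*

*If (A4) also holds, they are equivalent to*

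(e) *Every regular orbit terminates on every strictly feasible problem, in every Hilbert space.*

*Proof.* Clearly (e) implies (c), and (c) implies (b). By Lemma 3.2, each of (b) and (d) implies (a).

Now assume (a), and consider a regular orbit that does not terminate on a strictly feasible problem. We use the notation of Lemma 3.1 and translate so that $x^*=0$. Note that
$$\langle a,-z\rangle\ge r\|a\|\quad\text{for all }a\in C_i^\circ. \tag{3.5}$$

First, we prove (d). Apply Lemma 2.4 in $H^m$ with $K=\prod_iC_i$. Condition (i) follows from (3.3), and (iii) from (3.4). Condition (ii) holds because $\langle n_{k,i},c\rangle\le\langle n_{k,i},p_{k,i}\rangle$ for $c\in C_i$, and $p_{k,i}\to0$. We obtain $V\ne0$ satisfying (2.3), and $V$ is pointed by (3.5). So $\Phi(\mu)$ is not acute, where $\mu=\limsup\sigma_k^{1/k}$.

For $0<\mu<1$, however, $\Phi(\mu)$ is a positive multiple of $M(\mu)$. The matrix $\Phi(1)$ is also acute, since for pointed $V$
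$$\sum_ib_i\langle V_i,(\Phi(1)V)_i\rangle=\Big\|\sum_ib_iV_i\Big\|^2>0.$$
Hence $\mu=0$, which proves (d).

Next, we prove (e) under (A4). Let $q_st^s$ be the lowest term of $q$. The Laurent polynomials $\Phi'_{ij}(t)=t^{g_i+h_j-s}\Phi_{ij}(t)$ have limits at $0$. So $\Phi'$ is a polynomial, and $\Phi'(0)=q_sM_0$. For large $k$ put $n'_{k,j}=n_{k-h_j,j}$, and let $V'_k$ be the tail sums of $n'$. Then (3.4), used at time $k+g_i-s$, reads
$$\Big(\sum_l\Phi'_lV'_{k+l}\Big)_i\in C_i.$$
The sequence $n'$ still satisfies (i) and (ii), and its rate is still $\mu=0$. As above, Lemma 2.4 shows that $\Phi'(0)$ is not acute. This contradicts (A4) and proves (e).

Finally, we prove (c). Let the sets be polyhedral. Near $0$, the only constraints that can be active are those active at $0$. After discarding finitely many steps, we therefore have $n_{k,i}\in C_i^\circ$ for all $k\ge0$ and all $i$. By (d), $V(t)=\sum_kt^kV_k$ converges absolutely for all $t\ge1$. Moreover $V_i(t)\in C_i^\circ$, and (3.5) gives
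$$\|z\|\,\|V_i(t)\|\ge r\sum_kt^k\|n_{k,i}\|.$$
Thus the support $\mathcal I$ of $V(t)$ does not depend on $t$, and $\sum_i\|V_i(t)\|$ grows faster than every power of $t$.

On the other hand,
$$\sum_kt^k\sum_l\Phi_lV_{k+l}=\Phi(1/t)V(t)+O(1)\qquad(t\geq1).$$
Take the inner product of the $i$th component with $a_i=V_i(t)/\|V_i(t)\|$. By (3.4), there is a constant $\kappa$ independent of $t$ with
$$\sum_{j\in\mathcal I}\Phi_{ij}(1/t)\langle a_i,a_j\rangle\|V_j(t)\|\le\kappa\qquad(i\in\mathcal I). \tag{3.6}$$

Let $\Delta$ be the simplex on $\mathcal I$. Let $\mathcal X$ be the compact set of positive semidefinite matrices $X$ with unit diagonal such that $s^\top Xs\ge r^2/\|z\|^2$ on $\Delta$. Its members are Gram matrices of pointed tuples, and by (3.5) it contains the Gram matrix of $(a_i)$. By (a) and compactness,
$$\delta(t)=\min_{X\in\mathcal X,\ s\in\Delta}\ \max_{i\in\mathcal I}\ \sum_j\Phi_{ij}(1/t)X_{ij}s_j>0\qquad(t>1).$$
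This function is semialgebraic, so $1/\delta(t)$ grows at most polynomially by Lemma 2.3. But (3.6) gives $\sum_j\|V_j(t)\|\le\kappa/\delta(t)$, a contradiction. □

Assumption (A3) excludes the usual positive inertial term. It is no restriction if the whole state is required to come to rest.

**Corollary 3.1.** *Assume (A1) and (A2). The state $\xi_k$ is eventually constant for every regular orbit on every strictly feasible polyhedral problem if and only if the spectrum of $E$ lies in $\{0,1\}$ and $M(\mu)$ is acute for all $\mu\in(0,1)$.*

*Proof.* For $C_i=H$ we have $\xi_k=E^k\xi_0$. This is eventually constant for all $\xi_0$ exactly when the spectrum lies in $\{0,1\}$. In that case (A3) holds, and a regular orbit is eventually constant exactly when it terminates. Apply Theorem 3.1. □

## 4. THE DUAL VARIABLE THEOREM

A feasibility problem always admits zero Lagrange multipliers, and convergence can be achieved without storing any. Termination changes this. Assumption (A3) is not needed in this section's lower bound.

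**Theorem 4.1.** *Assume (A1) and (A2), and let $m\ge2$. Suppose that, for problems in $\mathbb R^m$ whose sets are half-spaces or the whole space,*

(i) *every orbit terminates if the problem is strictly feasible;*

(ii) *every orbit satisfies $p_{k,i}-p_{k,j}\to0$ for all $i,j$ if the problem has a solution.*

*Then $d\ge m-1$. Moreover, the algorithm is a primal-dual method in the following sense. If each $P_{C_i}$ is replaced by the resolvent of a maximally monotone operator $\mathcal A_i$, then its fixed points correspond bijectively to the pairs $(x,n)$ with $n_i\in\mathcal A_ix$ and $\sum_ib_in_i=0$.*

*Proof.* Put $R=\lim_{\mu\to1}\big[(E-\mu I)^{-1}-ew^\top/(1-\mu)\big]$. Then $(E-I)R=I-ew^\top$, and $W:=M_1(1)=GRB-L-I$. The stationary solutions of the linear equations of the algorithm, that is, the solutions of $(E-I)\xi=Bn$, are exactly
$$\sum_ib_in_i=0,\qquad\xi=ex+RBn,\qquad p=\mathbf1x+Wn, \tag{4.1}$$
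with $x$ arbitrary.

Choose $n_1,\dots,n_m\in\mathbb R^m$ spanning a hyperplane and satisfying $\sum b_in_i=0$. This is their only linear relation up to scaling, so every $n_i$ is nonzero. The map $x\mapsto(\langle n_i,x\rangle)_i$ sends the hyperplane onto $b^\perp$. We can therefore choose $x$ in it so that in (4.1) all the numbers $\langle n_i,p_i\rangle$ equal
$$g=\frac{\sum_ib_i\langle n_i,(Wn)_i\rangle}{\sum_ib_i}.$$

If $g>0$, the half-spaces $C_i=\{c:\langle n_i,c\rangle\le g\}$ contain $0$ in their interiors. Then (4.1) is a constant orbit with $n\ne0$, contrary to (i).

If $g<0$, let $h$ be a unit normal of the hyperplane, and put
$$n_i(\mu)=n_i+\frac{(1-\mu)(x+h)}{\sum_jb_j}.$$
For $\mu<1$ this tuple is pointed, since $\langle h,n_i(\mu)\rangle>0$. By (3.2), $M(\mu)n(\mu)\to\mathbf1(x+h)+Wn$ as $\mu\uparrow1$. Hence $\langle n_i(\mu),(M(\mu)n(\mu))_i\rangle\to g<0$ for every $i$. So $M(\mu)$ is not acute for $\mu$ near $1$, and Lemma 3.2 contradicts (i).

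Thus $g=0$. The half-spaces $C_i=\{c:\langle n_i,c\rangle\le0\}$ contain $0$, and (4.1) is a constant orbit for them. By (ii), all $p_i$ coincide. The coordinate vectors of the tuple $n$ span $b^\perp$, so
$$W(b^\perp)\subset\mathbb R\mathbf1.$$

Consequently, in any Hilbert space, $p$ in (4.1) has the form $\mathbf1x'$, and for each admissible $n$ every $x'$ arises from exactly one $x$. With resolvents in place of projections, the remaining fixed point condition is $n_i\in\mathcal A_ip_i$. This proves the correspondence.

Finally, for $c\in b^\perp$ the vector $(L+I)c=GRBc-Wc$ lies in the range of $G$, because $\mathbf1=Ge$. Since $L+I$ is invertible, $d\ge\operatorname{rank}G\ge m-1$. □

The bound is attained by a relaxed Douglas–Rachford method in the reduced product space of [20].

**Algorithm 4.1.** The state is $(z_2,\dots,z_m)$, with mean $\bar z$. One step is
$$p_1=P_{C_1}\bar z,\qquad p_i=P_{C_i}(2p_1-z_i),\qquad z_i^+=z_i-\theta(p_1-p_i)\quad(2\le i\le m).$$

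**Theorem 4.2.** *Let $m\geq2$ and $1<\theta<2$. Algorithm 4.1 satisfies (A1)–(A4) with $d=m-1$. For arbitrary closed convex sets in any Hilbert space, $p_{k,i}-p_{k,1}\to0$ if (1.1) has a solution, and every orbit terminates if (1.1) is strictly feasible.*

*Proof.* In terms of residuals, $z_i^+=z_i+\theta(\bar z-z_i)-\theta(n_1+n_i)$. The only possible eigenvalue of $E$ besides the simple eigenvalue $1$ is $1-\theta\in(-1,0)$. Also $b_1=\theta$ and $b_i=\theta/(m-1)$ for $i\ge2$. So (A1)–(A3) hold and $E$ is invertible.

Put $r_i=p_1-p_i$. The linear relations $n_1=\bar z-p_1$ and $n_i=p_1+r_i-z_i$ give, with sums over $i\ge2$,
$$\Pi:=(m-1)\langle n_1,p_1\rangle+\sum\langle n_i,p_i\rangle=\sum\big(\langle z_i,r_i\rangle-\|r_i\|^2\big),\qquad\sum r_i=(m-1)n_1+\sum n_i.$$
For a geometric mode with $0\le\mu<1$ we have $(1-\mu)z_i=\theta r_i$, so
$$\Pi=\Big(\frac\theta{1-\mu}-1\Big)\sum\|r_i\|^2. \tag{4.2}$$
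If $n$ is pointed, then $\sum r_i\ne0$, and so $\Pi>0$. Thus $M(\mu)$ is acute on $[0,1)$, which gives both (a) and (A4).

Now translate a solution to $0$. Along any orbit, $\Pi\ge0$ and
$$\sum\|z_i^+\|^2=\sum\|z_i\|^2-\theta(2-\theta)\sum\|r_i\|^2-2\theta\Pi.$$
Hence $r_i\to0$ and $\Pi\to0$. If $0$ is interior to all the sets, (2.1) then gives $n_k\to0$. Theorem 3.1(e) completes the proof. □

## 5. THE SPLIT TERMINATION THEOREMS

Lemma 2.4 also allows operator coefficients and inexact projections.

**Definition 5.1.** A directed mapping $T$ with $Q=F(T)$ has *gain* $c>0$ if $u_k\to u$ and $u_k-Tu_k\to0$ imply $u\in Q$, and if, for every $q\in Q$,
$$u-Tu=c(u-P_Qu)+o(\operatorname{dist}(u,Q))\qquad\text{as }u\to q.$$

Metric projections have gain $1$. So does the subgradient projector of a continuously differentiable convex function $f$ with $\inf f<0$. Indeed, near a boundary point $q$ of $Q=\{f\le0\}$ and for $u\notin Q$, we have $f(u)=(\|\nabla f(q)\|+o(1))\operatorname{dist}(u,Q)$. The directions of both $\nabla f(u)$ and $u-P_Qu$ tend to that of $\nabla f(q)\neq0$. Finite products of mappings with gain $1$ also have gain $1$.

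**Algorithm 5.1** ([11] for $T=P_Q$). Given $\lambda>0$ and $(x_0,v_0)\in H_1\times H_2$, iterate
$$\begin{cases}x_{k+1}=P_C(x_k-\lambda A^*v_k),\\ v_{k+1}=(I-T)\big(v_k+A(2x_{k+1}-x_k)\big).\end{cases}$$

Taking $C=H_1$, a product $T=T_1\times\dots\times T_m$ and $A=(A_1,\dots,A_m)$ covers the SCFP with any number of operators of gain $1$. Unlike (1.2), the method requires an upper bound for $\|A\|$.

**Theorem 5.1.** *Let $C\subset H_1$ be closed and convex, let $T$ be directed with gain $1$, and put $Q=F(T)$. Suppose that $C\cap A^{-1}(\operatorname{int}Q)\ne\emptyset$ and $\lambda\|A\|^2<1$. Then for every starting point there is $x^*\in C\cap A^{-1}(Q)$ such that $(x_k,v_k)=(x^*,0)$ for all large $k$.*

*For each value $\lambda\|A\|^2\ge1$, the conclusion fails for some such problem with $T=P_Q$.*

*Proof.* Dividing the inner product of $H_1$ by $\lambda$, we may assume $\lambda=1$ and $\|A\|<1$. Choose $z\in C$ and $r>0$ such that the closed ball of radius $r$ about $Az$ lies in $Q$. Put
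$$m_k=x_k-A^*v_k-x_{k+1},\qquad u_k=v_k+A(2x_{k+1}-x_k),\qquad q_{k+1}=Tu_k.$$

First, we prove summability. As in [21], use the equivalent inner product on $H_1\times H_2$ with $\|(x,v)\|_*^2=\|x\|^2-2\langle Ax,v\rangle+\|v\|^2$. For $\eta_k=(x_k,v_k)$, expansion and (2.1) give
$$\langle\eta_k-\eta_{k+1},\eta_{k+1}-(z,0)\rangle_*=\langle m_k,x_{k+1}-z\rangle+\langle v_{k+1},q_{k+1}-Az\rangle\ge r\|v_{k+1}\|.$$
So $\|\eta_k-(z,0)\|_*^2$ decreases by at least $2r\|v_{k+1}\|$ at each step, and $\sum\|v_k\|<\infty$. For $k\ge1$ we have $x_k\in C$, so $\|m_k\|\le\|v_k\|$ and $\|x_{k+1}-x_k\|\le\|v_k\|$. Thus $x_k\to x^*\in C$ and $u_k\to Ax^*$, and Definition 5.1 gives $Ax^*\in Q$. Translate $x^*$ and $Ax^*$ to $0$.

Next, suppose that $v_k\neq0$ infinitely often. Let $V_k=(V_k^1,V_k^2)$ be the tail sums of $n_k=(m_k,v_k)$. Then
$$x_k=V_k^1+A^*V_k^2,\qquad q_{k+1}=V_k^2-2V_{k+1}^2+V_{k+2}^2+A(2x_{k+1}-x_k).$$
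Hence $(x_k,q_{k+1})=\sum_l\Phi_lV_{k+l}$, where
$$\Phi(\mu)V=\big(X,\ (1-\mu)^2V^2+(2\mu-1)AX\big),\qquad X=V^1+A^*V^2.$$

We check the conditions of Lemma 2.4 for $K=C\times Q$. Condition (i) holds with $y=(0,-4Az/r)$, by (2.1) and $\|m_k\|\le\|v_k\|$. Condition (ii) holds because $P_C$ and $T$ are directed, $x_k\to0$ and $q_k\to0$. Condition (iii) holds because $\operatorname{dist}(q_{k+1},Q)=o(\|v_{k+1}\|)$.

We obtain $\mu\in[0,1]$, $V^1\in C^\circ$ and $0\ne V^2\in Q^\circ$. With $\rho=\langle V^2,AX\rangle$, the inequalities (2.3) become
$$\|X\|^2\le\rho,\qquad(1-\mu)^2\|V^2\|^2\le(1-2\mu)\rho.$$
Since $\langle X,-z\rangle\ge r\|V^2\|>0$, we have $X\neq0$. The first inequality then yields $0<\rho\le\|A\|^2\|V^2\|^2$. The second is impossible for $\mu\ge1/2$. For $\mu<1/2$ it gives $(1-\mu)^2<1-2\mu$, which is also impossible. So $v_k=0$ and $x_k=x^*$ for large $k$.

Finally, we prove sharpness. For $\lambda>1$, take $H_1=H_2=C=\mathbb R$, $A=1$ and $Q=(-\infty,0]$. The equation $(1-\mu)^2=\lambda(1-2\mu)$ has a root $\mu\in(0,1/2)$. Then $v_k=\mu^k$, $x_k=\lambda\mu^k/(1-\mu)$ is an orbit. For $\lambda=1$ and $A=I$, the sequence $x_k-v_k$ follows the Douglas–Rachford iteration, and Example 6.4 applies. □

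**Theorem 5.2.** *Consider (1.2) under the hypotheses of [3, Theorem 3.1], so that $U_\alpha$ is directed, $v_k\to0$, and $x_k$ converges weakly to a solution $x^*$. Suppose that $U_\alpha$ has gain $c\in(0,1)$ and $\operatorname{int}F(U)\ne\emptyset$. Suppose also that $Ax^*\in\operatorname{int}F(T)$ and that $x_k\to x^*$ in norm, the latter being automatic in finite dimension. If*
$$c\Big(1+2\sqrt{\lambda(1-\lambda)}\Big)>1, \tag{5.1}$$
*then $(x_k,v_k)=(x^*,0)$ for all large $k$. For every $c\in(0,1)$ and $\lambda\in(0,1]$ violating (5.1), there is such a problem with an orbit that never becomes feasible.*

*Proof.* Translate $x^*$ to $0$. For large $k$ we have $y_k=x_k$, so $x_{k+1}=x_k-\lambda v_{k+1}$. Also $u_k=x_k+(1-\lambda)v_k\to0$. For $z\in\operatorname{int}F(U)$, inequality (2.1) gives $\langle v_{k+1},-z\rangle\ge\frac r2\|v_{k+1}\|$ eventually. The left sides have a convergent sum, so $\sum\|v_k\|<\infty$.

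With $V_k=\sum_{j\ge k}v_j$, we have $x_k=\lambda V_{k+1}$ and
$$P_{F(U)}u_k=\lambda V_{k+1}+(1-\lambda)(V_k-V_{k+1})-\tfrac1c(V_{k+1}-V_{k+2})+o(\|v_{k+1}\|).$$
If the orbit does not terminate, Lemma 2.4 applies with $K=F(U)$ and the scalar polynomial
$$\Phi(\mu)=\lambda\mu+(1-\lambda)(1-\mu)-\frac{\mu(1-\mu)}c.$$
It gives $\Phi(\mu)\le0$ for some $\mu\in[0,1]$. But (5.1) forces $0<\lambda<1$, and then
$$\min_{0<\mu<1}\Big(\frac\lambda{1-\mu}+\frac{1-\lambda}\mu\Big)=1+2\sqrt{\lambda(1-\lambda)}.$$
So (5.1) makes $\Phi$ positive on $[0,1]$, a contradiction.

If (5.1) fails, $\Phi$ has a root $\mu\in(0,1)$. For $\lambda=1$ this root is $1-c$. On $\mathbb R$, take $A=T=I$, $Uu=u-\frac{2}{1-\beta}\max(u,0)$ with $0<\beta<1$, and $\alpha=c(1-\beta)/2$. Then $v_k=\mu^k$, $x_k=\lambda\mu^{k+1}/(1-\mu)>0$ is an orbit. □

## 6. EXAMPLES

**Example 6.1.** In [3, Example 5.1], $I-U$ is three times the residual of the projection onto the negative orthant, and $\alpha=1/5$. So $c=3/5$, and (5.1) becomes
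$$|\lambda-\tfrac12|<\tfrac{\sqrt5}6,\qquad\text{approximately }0.127<\lambda<0.873.$$
The points reported in Table 1 of [3] satisfy $Ax\in\operatorname{int}F(T)$. The rows with error zero are exactly those with $\lambda$ in this interval.

**Example 6.2.** The inactive constraint in Theorem 5.2 cannot be dispensed with. Take $A=I$ and a constant step $\gamma$. Let $\gamma(I-T_\alpha)=c_1(I-P_{C_1})$ and $I-U_\alpha=c_2(I-P_{C_2})$, with $c_1>0$ and $0<c_2<1$. Then (1.2) is an instance of Algorithm 3.1 with $b=(c_1,\lambda c_2)$.

For $n=(-h/c_1,\,h/(\lambda c_2))$ with $h\neq0$, the stationary solution (4.1) has $p_1=x+h/c_1$ and $p_2=x+(1-1/c_2)h/\lambda$, where $x$ is the primal variable. Hence
$$\sum_ib_i\langle n_i,p_i\rangle=-\Big(\frac1{c_1}+\frac{1-c_2}{\lambda c_2}\Big)\|h\|^2<0.$$
This is the case $g<0$ in the proof of Theorem 4.1. For every choice of these parameters, (1.2) therefore fails to terminate on some strictly feasible pair of half-planes.

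**Example 6.3.** For cyclic reflections, $x_{k+1}=(2P_{C_m}-I)\cdots(2P_{C_1}-I)x_k$, we have $d=1$, $E=1$ and $L_{ij}=2$ for $i>j$. Therefore
$$M(\mu)+M(\mu)^\top=\Big(\frac4{1-\mu}-2\Big)\mathbf1\mathbf1^\top,$$
and $M(\mu)$ is acute on $[0,1)$. On a strictly feasible problem, (2.1) shows that each reflection lowers the squared distance to $z$ by at least $4r\|n_{k,i}\|$, so every orbit is regular.

Theorem 3.1 thus gives termination for arbitrary closed convex sets with a common interior point, in any Hilbert space. This extends the result of Motzkin and Schoenberg in its cyclic form. It also shows that hypothesis (ii) is needed in Theorem 4.1.

**Example 6.4.** Assumption (A4) cannot be omitted from Theorem 3.1(e). Algorithm 4.1 with $m=2$ and $\theta=1$ is the Douglas–Rachford algorithm. It satisfies (A1)–(A3), and (4.2) shows that it satisfies (a). We construct a regular orbit in $\mathbb R^2=\mathbb C$ that does not terminate. Put
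$$\varepsilon_k=\frac{2^{-k}}{10},\quad t_0=1,\quad t_{k+1}=\frac{\varepsilon_kt_k}4,\quad\nu_k=t_k(1+\mathrm i\varepsilon_k),\quad V_k=\sum_{j\ge k}\nu_j,$$
and define
$$a_k^\pm=\mathrm i\nu_k+(1\pm\mathrm i)V_{k+1},\qquad f_k(a)=\langle1+\mathrm i\varepsilon_k,a\rangle.$$
Since $f_k((1\pm\mathrm i)\nu_l)/t_l\in[0.8,1.21]$ and $t_{l+1}\le t_l/40$, we have
$$f_k(a_j^\pm)=t_j(\varepsilon_k-\varepsilon_j)+\vartheta\,t_{j+1}\quad\text{for some }\vartheta\in[\tfrac12,2].$$
For $j=k$ this is at least $t_{k+1}/2$. For $j<k$ it is at most $0$. For $j>k$ it is at most $3t_j/20\le t_{k+1}/2$. So every $a_j^\pm$ lies in
$$K^\pm=\{a:f_k(a)\le f_k(a_k^\pm)\text{ for all }k\},$$
and $\nu_k$ is a normal to $K^\pm$ at $a_k^\pm$.

Take $C_1=K^+$ and $C_2=\mathrm iK^-$. Both contain the disc of radius $1/2$ about $-1-\mathrm i$. The sequence $z_k=(1+\mathrm i)V_k$ is a Douglas–Rachford orbit, with
$$p_k=(a_k^+,\ \mathrm ia_k^-),\qquad n_k=(\nu_k,\ \mathrm i\nu_k)\ne0.$$
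It converges superlinearly, as Theorem 3.1(d) requires, but never terminates.
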